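# That Only Looks Like Yours: Thresholds for Decoding-Only LLM Impersonation on Known Prompts in Random Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao gave consistent black-box tests of whether LLM B is a copy of LLM A up to hidden decoding parameters, and conjectured that a different model can hardly impersonate A under these tests. We show that this fails when the test prompts are known, even if the impostor changes only its decoding parameters.

Suppose the test counts two output prefixes, and $n$ of B's tokens begin with one of them. For any generic logit table and a random split of these tokens between the prefixes, temperature and logit bias can produce *every* vector of log-odds on $m<n$ prompts with probability exactly $\Pr[\mathrm{Bin}(n-1,\frac12)\ge m]$. Conversely, $n+2$ prompts expose every decoding of B, for almost every A. For Gaussian logits without truncation, we determine the exponent of the number of forgeable prompts as a function of the lowest allowed temperature.

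We then allow arbitrary tests that see the tokens themselves. For Gaussian models with vocabulary size $V$ and logit correlation $0\le\rho<1$, decodings of A and B can have identical output laws on fixed prompts whose replies total $V^{(1+\rho)/2}/\mathrm{polylog}\,V$ tokens. For truncation rules that respect rank and keep at least two first tokens, $O(V^{(1+\rho)/2})$ prompts rule this out.

## Introduction

An ownership test must recognize stolen copies and must also clear other models. The tests in Bao's *Yes, That's Mine* recognize copies using four prompts. Their guarantee for other models rests on Axiom 1 of that paper, under which a different model's log-odds almost surely miss a certain null set. Bao conjectures that it is hard to hit this set deliberately, especially for many tests at once.

A hard-coded answer table would fool any known list of prompts. The question has content under Bao's Assumption 1, which allows the operator of LLM B to set decoding parameters and nothing else. We first review the closest work.

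**#1: Fingerprints and Their Forgery**

Single-token statistics are an effective empirical fingerprint (https://arxiv.org/abs/2607.10252). Fingerprints have been spoofed by fine-tuning (https://arxiv.org/abs/2606.16100) and by rewriting outputs (https://arxiv.org/abs/2609.38831), both of which Assumption 1 forbids. Finlayson and coauthors give forgery-resistant signatures, which use log-probabilities or long token rankings (https://arxiv.org/abs/2510.14086, https://arxiv.org/abs/2606.04459).

**#2: Decoding Parameters**

Decoding settings can be recovered from an API (https://arxiv.org/abs/2303.04729), and a fixed logit bias can adapt a model to a task (https://arxiv.org/abs/2607.22837). Differences of log-sum-exp functions are universal approximators when their slopes are free (Calafiore, Gaubert and Possieri). Our impostor cannot change the slopes. We know of no earlier capacity threshold for impersonation by decoding.

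**#3: Random Cones and Assignments**

Our exact formula uses the counting theorem of Wendel and Cover. It also uses the tropical principle that optimal assignments control signs of determinants, which Allamigeon, Benchimol and Gaubert applied to linear programs with random signs (https://arxiv.org/abs/1406.5433).

General bounds on when a random convex hull contains a point leave a gap of the order of the dimension (https://arxiv.org/abs/2101.04250), which is too large to fix our exponents. The transition in Theorem 3 occurs at the freezing temperature of Derrida's random energy model.

The union bound in Theorem 5 is modeled on Hammersley's bound for increasing subsequences. The exponent $2/(1+\rho)$ is familiar from noise stability (Khot, Kindler, Mossel and O'Donnell).

**The scope of this paper**

| The owner sees | Model | Impersonation succeeds | Impersonation fails |
|---|---|---|---|
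| Two prefixes, starting $n$ tokens | Generic logits, random split | $m\le(\frac12-\delta)n$ | $m\ge n+2$ |
| Prefixes starting $r$ tokens each | Gaussian, no truncation, $T\ge 1/(t\sqrt{2\ln r})$ | $m\le r^{\gamma(t)-\delta}$ | $m\ge r^{\gamma(t)+\delta}$ |
| Tokens | Correlated Gaussian, rank-respecting truncation, at least two first tokens | $m\le V^{(1+\rho)/2}/\mathrm{polylog}\,V$ | $m\ge 90V^{(1+\rho)/2}$ |

Here $\gamma(t)=1-\max(1-t,0)^2$, and each entry holds with high probability. Bao's consistency theorems are not contradicted, since they assume Axiom 1. Our results measure how many prompts it costs to do without that axiom when B's decoding is adversarial.

## Setting

**Threat Model: Impersonation via Decoding Parameters**

- The owner of LLM A fixes prompts $C_1,\dots,C_m$ and may call the suspect on them any number of times.
- The impostor holds a different model, LLM B, and knows the prompts and A's logits.
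- The impostor chooses one setting of the decoding parameters, used on every call.

**Justification of assumptions & Threats not considered**

We give the impostor the perfect information that Bao gives the thief. This covers prompts drawn secretly from a known pool of size $m$, but not fully secret prompts. Biases are unbounded, and we do not require the deployment to remain useful on other prompts. Our random models are idealizations, and we make no empirical claim about trained networks.

**Definitions**

- A *decoding* consists of a temperature $T>0$, biases $b_y\in[-\infty,\infty)$ and possibly a truncation rule. It samples a surviving token $y$ with probability proportional to $\exp((\text{logit of }y+b_y)/T)$. A bias of $-\infty$ *bans* a token.
- Truncation is *rank-respecting* if no discarded token has a larger biased logit than a surviving one. Top-k, top-p, min-p and their compositions qualify.

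The remaining definitions concern Bao's tests, which count output prefixes.

- The *test strings* $s_1,\dots,s_q$ are tokens of A, none a prefix of another. They satisfy Bao's conditions (†,1) to (†,3), which refer only to A. Let $z_{ji}$ be A's logit for $s_i$ on $C_j$, and let $\Delta z_j=z_{j1}-z_{j2}$.
- Let $Y_i$ be the set of B's tokens whose text begins with $s_i$. We assume that no token of B is a proper prefix of a test string, as is automatic for single digits. Then B's output begins with $s_i$ exactly when its first token is in $Y_i$.
- Let $x_{jy}$ be B's logit for $y$ on $C_j$. Let $c_j$ be the log-odds of prefix $s_1$ against prefix $s_2$ in B's output on $C_j$.
- A decoding of B *forges* A if on every $C_j$ its output begins with $s_i$ with probability $e^{z_{ji}}/\sum_{i'}e^{z_{ji'}}$.
- A decoding of B is *exposed* unless all $c_j$ are finite and $\Delta z_j=\tau c_j+\kappa$ for some reals $\tau,\kappa$ and all $j$.

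Comment: A forgery's prefix counts have the same joint law as those of a true copy, namely A at temperature 1 with all other tokens banned. This holds at every sample size, and (†,4) and (†,5) hold too. So one forgery defeats all of Bao's tests on these prompts and strings simultaneously.

For an exposed decoding with finite, nonconstant $c_j$, the points $(c_j,\Delta z_j)$ are not collinear. Some instance of Bao's Naive Method I then has a nonzero limit.

## Theoretical Consequences of Shared Prefixes

In this section $q=2$, $Y=Y_1\cup Y_2$ and $n=|Y|$. A *split* is one of the $2^n$ ways to divide $Y$ into $Y_1$ and $Y_2$.

Call the table $(x_{jy})$ *generic* if every square submatrix has a unique permutation of maximum total weight. Each tie is a nontrivial polynomial equation in the hidden states and output embeddings, so almost all tables of any given width are generic. Let $g>0$ be the smallest gap between a best and a second-best permutation, and put

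$$T_R=\frac{g}{m(2R+\ln m)+1}\qquad(R\ge0).$$

A vector $c\in\mathbb R^m$ is *attained at* $T$ if some bias produces these log-odds at temperature $T$ without truncation.

**Theorem 1:** Fix a generic table with $n>m\ge2$. Every split is of one of two types.

1. *Programmable.* For every $R$, every $c\in[-R,R]^m$ is attained at every $T\le T_R$, with only $m+1$ tokens unbanned. In particular, B can forge every A.
2. *Rigid.* For every $R$, no $c\in[-R,R]^m$ is attained at any $T\le T_R$. Moreover, some $c$ is attained at no temperature at all.

The fraction of splits that are programmable is exactly

$$2^{-(n-1)}\sum_{i=m}^{n-1}\binom{n-1}{i}.$$

We use two classical results.

- *Gordan's theorem.* A matrix $M$ has a nonzero nonnegative kernel vector if and only if no vector $u$ satisfies $u^{\top}M>0$ entrywise. We call such a $u$ a *separator*.
- *Cover's theorem.* Let $K$ be an $m\times n$ matrix in which every $m$ columns are independent. Then $K\,\mathrm{diag}(\sigma)$ has a separator for exactly $2\sum_{i=0}^{m-1}\binom{n-1}{i}$ vectors $\sigma\in\{\pm1\}^n$.

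**Lemma 1:** Suppose a matrix has $m$ rows, more than $m$ columns, and no zero $m\times m$ minor. Then the signs of these minors determine whether it has a nonzero nonnegative kernel vector. If it has one, it has one supported on $m+1$ columns.

Proof: By Carathéodory's theorem, such a vector can be supported on at most $m+1$ columns. It needs at least $m+1$, because any $m$ columns are independent. By Cramer's rule, the kernel of $m+1$ columns is spanned by their maximal minors taken with alternating signs. □

Proof of Theorem 1:

*Step 1: A linear system.* Let $K_{jy}=e^{x_{jy}/T}$, and define

$$M(T,c)_{jy}=\begin{cases}K_{jy}&y\in Y_1,\\-e^{c_j}K_{jy}&y\in Y_2.\end{cases}$$

Writing $w_y=e^{b_y/T}$, we see that $c$ is attained at $T$ exactly when $M(T,c)w=0$ for some nonzero $w\ge0$. Any such $w$ has weight in both classes, since $K>0$.

*Step 2: At low temperature the target is irrelevant.* Let $\|c\|_\infty\le R$ and $T\le T_R$. Expand a minor of $M(T,c)$ over permutations. In absolute value, the term of the best permutation exceeds each other term by a factor of at least

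$$e^{g/T-2mR}>m^m\ge m!.$$

So the minor is nonzero and has the sign of that term, which does not depend on $R$, $T$ or $c$. By Lemma 1, either all these systems are solvable, each on $m+1$ tokens, or none is.

*Step 3: Counting.* We have $M(T_0,0)=K\,\mathrm{diag}(\sigma)$, where $\sigma$ encodes the split. By the theorems of Gordan and Cover, this system is unsolvable for exactly $2\sum_{i<m}\binom{n-1}{i}$ splits. The other splits make up the stated fraction.

*Step 4: An unsolvable split misses some target at every temperature.* If a class is empty, nothing is attained. Otherwise take a separator of $M(T_0,0)$ and perturb it to have no zero coordinate. Let $\varepsilon\in\{\pm1\}^m$ be its sign vector. Both signs occur, because $K>0$ and both classes are nonempty.

The augmented matrix $[M(T,0)\mid\mathrm{diag}(\varepsilon)]$ has a separator at $T=T_0$. Up to fixed signs, its maximal minors are 1 or minors of $M(T,0)$. By Step 2, Lemma 1 and Gordan's theorem, it has a separator at every $T\le T_0$. That is, $M(T,0)$ has a separator $u$ with sign vector $\varepsilon$.

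Take $c=-R\varepsilon$. Then $u_je^{c_j}\le u_j$ for all $j$, so $u$ also separates $M(T,c)$. Hence $c$ is attained at no $T\le T_0$.

For $T>T_0$, let $X=\max|x_{jy}|$. Every coordinate of an attained vector is within $2X/T_0$ of the single number $\ln(\sum_{Y_1}w_y/\sum_{Y_2}w_y)$. Since $c$ takes both values $\pm R$, choosing $R>2X/T_0$ excludes these temperatures too. □

Comment: The fraction in Theorem 1 falls from nearly 1 to nearly 0 in a window of width $O(\sqrt n)$ around $m=n/2$. It does not depend on the logits or on the width of B. The forging bias is the solution of a linear program.

For a sense of scale, take Bao's example strings "0" and "1". Suppose A tokenizes digits singly, while B has a token for every string of one to three digits. Then $n=222$. By Hoeffding's inequality, more than 99.9% of splits are programmable on 80 prompts.

**Theorem 2:** Fix any table $(x_{jy})$ and any split, and let $m\ge n+2$. For almost every $\Delta z\in\mathbb R^m$, every decoding of B is exposed, whatever its truncation rule.

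Proof: Fix the set of surviving tokens on each prompt, counting banned tokens as discarded. There are finitely many choices, and we may assume each set meets both classes. With these sets held fixed, $c$ is a smooth function of $T$ and $n$ finite biases.

Adding a constant to the biases of one class shifts $c$ by a multiple of $\mathbf 1$. So the vectors $\tau c+\kappa\mathbf 1$ form a smooth image of the $n+1$ parameters $T,\tau,\kappa$ and $n-2$ biases. Such an image is null in $\mathbb R^m$. □

## Asymptotic Analysis: A Floor on the Temperature

Theorem 1 may need a very small temperature. Its random split also ignores the fact that B has its own preference among the answers to each prompt. We now address both points.

*The Gaussian prefix model.* Fix $q\ge2$ and let $|Y_i|=r$ for each $i$. For $y\in Y_i$, let

$$x_{jy}=\mu_{ji}+\xi_{jy},$$

where the $\xi_{jy}$ are independent standard normals. The vectors $(z_{j1},\dots,z_{jq},\mu_{j1},\dots,\mu_{jq})$ are i.i.d. over prompts and independent of $\xi$. Their law is fixed, with a density and bounded support. Thus B's preferences $\mu$ may be strongly correlated with A's.

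**The Core Theorem**

**Theorem 3:** Fix $t>0$ and $0<\delta<1$, and put

$$T_*=\frac1{t\sqrt{2\ln r}},\qquad\gamma=1-\max(1-t,0)^2.$$

In the Gaussian prefix model, each of the following holds with probability tending to 1 as $r\to\infty$.

1. If $m\le r^{\gamma-\delta}$, some bias forges A at temperature $T_*$ without truncation.
2. If $m\ge r^{\gamma+\delta}$, every decoding with $T\ge T_*$ and no truncation is exposed.
3. If $m\le r^{1-\delta}$, some bias forges A at temperature 1 with top-$q$ truncation.

Comment: A temperature of $1/\sqrt{2\ln r}$ times the noise scale already gives nearly linear capacity. With top-k available, the temperature need not be lowered at all.

**Deferred Proofs (★)**

Write $L=\sqrt{2\ln r}$ and $\beta=1/T$. We use the bound $\Pr[\xi\ge u]\le\frac12e^{-u^2/2}$ for $u\ge0$. We also use Chernoff's inequality: a sum $S$ of independent variables in $[0,\nu]$ satisfies

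$$\Pr\big[|S-\mathbb ES|>\epsilon\,\mathbb ES\big]\le2\exp\!\big(-\epsilon^2\,\mathbb ES/(3\nu)\big),\qquad0<\epsilon\le1.\tag{1}$$

Proof of parts 1 and 3:

*Private tokens.* In both parts $m\le r^{1-\delta}$. Call $y$ *private to* $j$ if

$$\xi_{jy}\ge(1-\delta/4)L\quad\text{and}\quad\xi_{j'y}\le(1-\delta/2)L\ \text{ for all }j'\ne j.$$

The second condition has probability at least $1-\frac12mr^{-(1-\delta)}\ge\frac12$. So a given token is private to $j$ with probability $r^{-(1-\delta/4)^2-o(1)}$. Tokens are independent. Hence, except with probability $\exp(-r^{\Omega(1)})$, every class $Y_i$ contains a token private to each $j$. Let $y(j,i)$ be the first such token, and ban all tokens not of this form.

*Part 3.* Give $y(j,i)$ the bias $z_{ji}-x_{j,y(j,i)}$. Its biased logit is $z_{ji}$ on $C_j$ and at most $O(1)-\delta L/4$ on every other prompt. For large $r$, top-$q$ truncation on $C_j$ therefore keeps exactly the tokens $y(j,i)$, with the required probabilities.

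*Part 1.* Fix $i$, write $y(j)=y(j,i)$, and take $\beta=tL$. Define $E_{jj}=0$ and

$$E_{jj'}=\exp\big(\beta(\xi_{j,y(j')}-\xi_{j',y(j')})\big)\qquad(j\ne j').$$

We first bound the row sums of $E$. Let $t_0=\min(t,1)$, so that $\gamma=2t_0-t_0^2$, and let $\nu=r^{-t_0\delta/2}$. Privacy gives

$$E_{jj'}\le F_{jj'}:=\exp\big(t_0L(\xi_{j,y(j')}-(1-\delta/4)L)\big)\le\nu.$$

Condition on which tokens are private to which prompts. For fixed $j$, the variables $\xi_{j,y(j')}$ with $j'\ne j$ are then independent normals conditioned to lie below a threshold. This conditioning only lowers their exponential moments, so

$$\mathbb E\sum_{j'\ne j}F_{jj'}\le m\,r^{t_0^2-2t_0(1-\delta/4)}\le r^{-\delta+t_0\delta/2}\le\nu.$$

Since $e^u\le1+2u$ on $[0,1]$, we get $\mathbb E\exp(\sum_{j'\ne j}F_{jj'}/\nu)\le e^2$. By Markov's inequality and a union bound, all row sums of $E$, in all classes, are at most $\sqrt\nu$ except with probability $qm\exp(2-\nu^{-1/2})=o(1)$.

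Now let $v_j=\exp(z_{ji}-\beta\mu_{ji})$. Then $\max v/\min v=e^{O(L)}=r^{o(1)}$, so $\sqrt\nu\max v\le\min v$ for large $r$. The map $\omega\mapsto v-E\omega$ therefore sends the box $\prod_j[0,v_j]$ into itself. It is a contraction, so it has a fixed point $\omega$.

Choose the biases so that $e^{\beta b_{y(j)}}=\omega_je^{-\beta\xi_{j,y(j)}}$. The total softmax weight of $Y_i$ on $C_j$ is then

$$e^{\beta\mu_{ji}}(\omega+E\omega)_j=e^{z_{ji}}.$$

Doing this in each class forges A. □

Proof of part 2:

If $t\ge1$, then $m\ge2r+2$ for large $r$. Given B's table, $\Delta z$ has a density, so Theorem 2 applies. Assume from now on that $t<1$.

*Three groups of prompts.* Let $\Delta\mu_j=\mu_{j1}-\mu_{j2}$. The support of $(\Delta z_j,\Delta\mu_j)$ contains three noncollinear points. Choose small discs $D_1,D_2,D_3$ around them, and $\eta>0$, so that no line passes within distance $\eta$ of all three discs.

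Call $j$ *tame* if $|\xi_{jy}|\le L$ for all $y\in Y_1\cup Y_2$. This has probability $1-O(1/L)$, because $\Pr[|\xi|>L]\le e^{-L^2/2}/L$. Let $J_h$ be the set of tame $j$ with $(\Delta z_j,\Delta\mu_j)\in D_h$. With probability tending to 1, each $|J_h|=\Omega(m)$. Condition on these sets. Their noise entries are then independent copies of $\tilde\xi$, a standard normal conditioned on $[-L,L]$.

*No token distinguishes the groups.* For a token $y\in Y_1\cup Y_2$ and $J=J_h$, put

$$G(\beta)=\ln\Big(\frac1{|J|}\sum_{j\in J}e^{\beta\xi_{jy}}\Big)-\ln\mathbb Ee^{\beta\tilde\xi},\qquad0\le\beta\le tL.$$

Each summand is at most $e^{\beta L}$. For large $r$, its mean is at least

$$e^{\beta^2/2}\Pr[-L-\beta\le\xi\le L-\beta]\ge\tfrac13e^{\beta^2/2}\ge\tfrac13r^{-\gamma}e^{\beta L}.$$

By (1), $|G(\beta)|\le2r^{-\delta/4}$ except with probability $\exp(-\Omega(r^{\delta/2}))$. Take a union bound over tokens, groups, and a grid on $[0,tL]$ with spacing $\Theta(r^{-\delta/8})$.

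The second derivative $G''$ is a difference of two variances, each at most $L^2$. The mean value theorem on each grid interval thus gives $|G'|=O(L^2r^{-\delta/8})$ throughout. Since $G(0)=0$, for large $r$ we have

$$|G(\beta)|\le\eta\beta/2\quad\text{for all tokens, all groups and all }\beta\le tL.\tag{2}$$

*Conclusion.* Take any $0<\beta\le tL$ and any weights $w_y=e^{\beta b_y}$. We may assume that neither class is wholly banned. Write

$$U_{ji}=\sum_{y\in Y_i}w_ye^{\beta\xi_{jy}},\qquad\kappa_0=\ln\frac{\sum_{Y_1}w_y}{\sum_{Y_2}w_y}.$$

Then $c_j=\beta\Delta\mu_j+\ln(U_{j1}/U_{j2})$. By (2), $\ln(\sum_{J_h}U_{j1}/\sum_{J_h}U_{j2})$ is within $\eta\beta$ of $\kappa_0$. So in each group, $c_j-\beta\Delta\mu_j-\kappa_0$ is at most $\eta\beta$ for some $j$ and at least $-\eta\beta$ for some $j$.

Suppose the decoding is not exposed. Since $\Delta z$ is almost surely nonconstant, $c_j=\lambda\Delta z_j+\kappa_1$ for some $\lambda,\kappa_1$. By continuity, the affine function

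$$(u,v)\mapsto(\lambda u+\kappa_1-\kappa_0)/\beta-v$$

takes a value in $[-\eta,\eta]$ on each disc. Its gradient has norm at least 1, so its zero line passes within $\eta$ of all three discs. This is a contradiction. □

## Asymptotic Analysis: Tests That See the Tokens

The forgeries above exploit prefix counting. An owner who notices that the first token is "017" rather than "0" will detect them. We now give a lower bound for all tests on fixed prompts with a cap on reply length.

*The correlated Gaussian model.* A and B share a vocabulary of size $V\ge2$. For each context $u$ and token $y$, their logits $(z(u,y),x(u,y))$ form a standard normal pair with fixed correlation $\rho\in[0,1)$. The pairs are independent over $(u,y)$. The parameter $\rho$ measures how far two separately built models agree. The prompts are fixed independently of the logits, and none is a prefix of another.

**The Core Theorems**

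**Theorem 4:** There is $c_\rho>0$ with the following property. If

$$m\ell\le c_\rho\,(V/\ln^2V)^{(1+\rho)/2},$$

then with probability at least $1-2/V$ there are decodings of A and B whose first $\ell$ output tokens have identical laws on every prompt. Both use only logit bias, temperature and top-p with $p=0.9$. Each prompt has two equally likely replies with different first tokens.

Comment: A test that reads at most $\ell$ tokens per reply accepts the stolen copy and the other model with the same probability. Its two error probabilities therefore sum to 1, however many calls it makes. Equivalently, a thief with access to B can choose a decoding of A for which B is a perfect alibi. Bao's tests cannot be run on this copy, because no two prompts share a surviving first token.

**Theorem 5:** Let $m\ge90V^{(1+\rho)/2}$. With probability at least $1-2^{-\lfloor m/2\rfloor}$, no decodings of A and B with rank-respecting truncation have the same first-token laws on all prompts while keeping at least two tokens on each.

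Comment: This gives a test that needs neither (†) nor Axiom 1 in this model. Let $p_{jy}$ be the limiting first-token probabilities, with supports $S_j$. Accept if there are $\beta>0$ and reals $a_y,f_j$ such that

$$\beta z(C_j,y)+a_y-f_j\ \begin{cases}=\ln p_{jy}&y\in S_j,\\ \le\min_{y'\in S_j}\ln p_{jy'}&y\notin S_j.\end{cases}$$

This linear system describes exactly the rank-respecting decodings of A. So the test accepts all of those and, on the event of Theorem 5, rejects every decoding of B covered there.

**Deferred Proofs (★★)**

Proof of Theorem 4:

Let $M=2m\ell$ and $L=\sqrt{2\ln(4M)}$. Call $y$ *high at* $u$ if both logits are at least $L$, and *low at* $u$ if both are below $L$. A token fails to be low with probability at most $1/(4M)$.

The density of a logit pair at $(a,a')$ is a constant times

$$\exp\Big(-\frac{(a+a')^2}{4(1+\rho)}-\frac{(a-a')^2}{4(1-\rho)}\Big).$$

Integrating over $[L,L+1/L]^2$ shows that a token is high with probability $h=\Omega_\rho(M^{-2/(1+\rho)}/L^2)$. For small enough $c_\rho$, we have $M\le V$ and $Vh\ge96\ln V$.

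*Growing the replies.* We admit contexts one at a time. First admit the $m$ prompts and reveal their rows of logit pairs. Then extend each prompt twice, and each later context once, until all replies have length $\ell$. This takes $M$ extensions.

To extend $u$, try a *candidate*: a token $y$ that has not been tried at $u$, is high at $u$, and is low at every other admitted context. Reveal the row of $uy$ only at $y$ and at the tokens chosen so far. If all these entries are low, choose $y$ with *home* $u$, admit $uy$, and reveal the rest of its row. Otherwise try another candidate. Give up after $s=\lceil\log_2V\rceil$ failed trials, or if no candidate remains.

Throughout, each chosen token is high at its home and low at every other admitted context.

Each trial reveals at most $M$ fresh pairs, so it fails with conditional probability at most $1/4$. The probability that some extension has $s$ failures is at most $M4^{-s}\le1/V$.

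*Candidates do not run out.* When a context is admitted, form its *shadow row* from its true row by resampling the entries at all tokens chosen up to and including that moment. The retained entries were unrevealed until then. So the shadow rows are independent, each with the original distribution. If the procedure stops early, pad with fresh rows to reach $m+M\le2M$ rows.

Call a token *reserved* for a row if it is high in that shadow row and low in all the others. This has probability at least $h/2$, independently over tokens. By (1), every row has at least $Vh/4\ge2s$ reserved tokens, except with probability $4Me^{-Vh/24}\le1/V$.

A chosen token is high in the shadow row of its home. So a token reserved for $u$ is never chosen elsewhere. Until it is tried at $u$, its true entries in admitted rows equal its shadow entries, and it is a candidate. At most $2s$ trials take place at $u$, so a candidate is always available.

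*The decodings.* Ban all unchosen tokens. If $y$ has home $u$, give it bias $-z(u,y)$ in A and $-x(u,y)$ in B. In both models its biased logit is 0 at $u$ and negative at every other admitted context.

For small enough $T$, at each extended context the one or two tokens with biased logit 0 carry more than 0.9 of the mass. Top-p then keeps exactly those tokens. Both models therefore choose uniformly between the same two replies. □

Proof of Theorem 5:

Suppose such decodings exist, with temperatures $T,T'$ and common supports $S_j$. Write $z_{jy}=z(C_j,y)$ and $x_{jy}=x(C_j,y)$. Form the bipartite graph that joins prompt $j$ to each token in $S_j$.

*Step 1: There is at most one cycle.* For a simple cycle $\Gamma$, let $z(\Gamma)$ and $x(\Gamma)$ be the alternating sums of logits along it. In the alternating sum of the common log-probabilities, biases and normalizers cancel, as in Bao's temperature estimator. This gives $z(\Gamma)/T=x(\Gamma)/T'$.

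Two distinct cycles would force

$$z(\Gamma_1)x(\Gamma_2)=z(\Gamma_2)x(\Gamma_1).$$

This is a nontrivial polynomial equation. The logits have a joint density and there are finitely many pairs of cycles, so almost surely no pair satisfies it.

*Step 2: A large induced matching.* Delete one prompt, on the cycle if there is one. Root each remaining tree that contains a prompt at a prompt. Every prompt $j$ has degree at least 2, so it has a child token $y_j$. These tokens are distinct.

Any other prompt adjacent to $y_j$ lies two levels below $j$. Prompts have depth 0 or 2 modulo 4, and one of these classes contains a set $J$ of $s=\lfloor m/2\rfloor$ prompts. For distinct $j,j'\in J$, we have $y_j\in S_j$ and $y_j\notin S_{j'}$.

*Step 3: The matching is optimal for both models.* Let $f_j=\min_{y\in S_j}(z_{jy}+b_y)$, where $b$ is the bias of A. Since truncation respects rank,

$$z_{j,y_j}-f_j\ \ge\ -b_{y_j}\ \ge\ z_{j',y_j}-f_{j'}\qquad(j\ne j'\text{ in }J).$$

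Summing along any permutation of $J$ cancels the $f_j$. So $j\mapsto y_j$ is a maximum-weight assignment in the corresponding $s\times s$ submatrix of $z$. The same argument applies to $x$.

*Step 4: Union bound.* We use the following form of Nelson's hypercontractive inequality. If $Z,Z'$ are $\rho$-correlated standard Gaussian vectors and $H$ is a Borel set, then

$$\Pr[Z\in H,\ Z'\in H]\le\Pr[Z\in H]^{2/(1+\rho)}.$$

Fix $J$ and the tokens $y_j$. By symmetry, their assignment is optimal for $z$ with probability $1/s!\le(e/s)^s$. It is thus optimal for both tables with probability at most $(e/s)^{2s/(1+\rho)}$.

There are at most $2^mV^s\le(8V)^s$ choices of $J$ and the tokens. Since $s\ge16eV^{(1+\rho)/2}$, the total probability is at most

$$\big(8V(e/s)^{2/(1+\rho)}\big)^s\le2^{-s}.\qquad\square$$

## Conclusion

On known prompts, decoding parameters alone can place a different model on the null set that Axiom 1 assumes it avoids. Running more statistics on the same prompts and strings does not help. In the models studied here, the number of prompts needed is governed by the suspect's tokenizer for prefix tests. For token-level tests against rank-respecting, nondeterministic decodings, it is $V^{(1+\rho)/2}$ up to logarithmic factors.

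Two quantitative gaps remain. The threshold $n/2$ is sharp for forging all targets, but for one typical target we only place the threshold between $n/2$ and $n+2$. Theorems 4 and 5 differ by a factor of order $(\ln V)^{1+\rho}$. We do not settle Bao's conjecture for fully secret prompts, or for impostors that must stay useful on ordinary traffic.

## References

Works on arXiv are linked in the text.

- J. Bao. *Yes, That's Mine: Asymptotically Foolproof LLM Ownership Identification Against Hidden Adversarial Decoding Parameter Perturbations.*
- G. Calafiore, S. Gaubert and C. Possieri. A universal approximation result for difference of log-sum-exp neural networks. *IEEE Transactions on Neural Networks and Learning Systems*, 2020.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 1965.
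- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*, 1981.
- J. Hammersley. A few seedlings of research. *Sixth Berkeley Symposium*, 1972.
- S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 2007.
- E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 1973.
- J. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 1962.
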